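# Finite Unification Sets of Disjunctive Existential Rules and Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of rules is a *finite unification set* (*fus*) if every union of conjunctive queries (UCQ) can be rewritten with it into a UCQ. We determine which sets of equality-free disjunctive existential rules have this property, when queries may use constants and predicates that do not occur in the rules. We prove that such a set is *fus* if and only if it is logically equivalent to a finite disjunction of *fus* sets of conjunctive rules. Moreover, if it is not equivalent to any finite disjunction of conjunctive rule sets, then answering some fixed UCQ is coNP-hard. We then consider disjunctive mappings, where data is confined to the source schema and queries to the target schema. Here the characterization fails, and deciding whether every UCQ has a rewriting is $\Pi^0_2$-complete. The lower bound uses disconnected rules and constants in queries. The problem is decidable for mappings that copy an otherwise unused binary relation.

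## 1 Introduction

Existential rules serve both as an ontology language (Baget et al. 2011) and as a language of mappings between database schemas (Fagin et al. 2005). In both roles, one would like to answer a query by *rewriting* it: the rules are compiled into the query, and the result is evaluated on the unchanged data. The rule sets for which every UCQ can be rewritten into a UCQ are called *finite unification sets*, or *fus*.

*Disjunctive* existential rules can also state alternatives, as in $\text{parent}(x)\to\text{mother}(x)\lor\text{father}(x)$. They are needed to express covering axioms in ontologies and to invert schema mappings (Fagin et al. 2008). Complete rewriting procedures for these rules were given by Alfonso, Chortaras and Stamou (2021) and by Leclère, Mugnier and Pérution-Kihli (2023).

Much less is known about when finite rewritings exist. Alfonso et al. showed that disjunctive rules with an empty frontier can be added to a conjunctive *fus* set. On the other hand, a single covering axiom is not *fus* (Gerasimova et al. 2020). Leclère et al. asked what the *fus* disjunctive rules are. From a study of single nonrecursive rules, they suggested that disjunction adds little to conjunctive *fus* sets. They left open whether the situation is different for mappings.

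We answer both questions. As in their work, rules have no equality, constants may occur anywhere, and a query posed on a rule set may use additional predicates.

- We first isolate the harmless use of disjunction. A rule set *splits* if, in each of its models, each rule can be satisfied by using the same disjunct everywhere. If a rule set does not split, some UCQ has no UCQ-rewriting and is coNP-hard to answer (Theorem 1). This yields decidable dichotomies for source-to-target rules and for disjunctive datalog.
- We then show that **a disjunctive rule set is *fus* exactly when it is equivalent to a finite disjunction of conjunctive *fus* sets** (Theorem 2). There is no restriction on recursion, connectivity or the number of disjuncts. Several conjunctive sets may be needed even for one connected nonrecursive rule, which calls for a correction to Theorem 5 of Leclère et al.
- Finally, we show that mappings behave differently. Deciding whether every UCQ on the target schema has a rewriting on the source schema is $\Pi^0_2$-complete (Theorem 3). Hence, no recursively enumerable condition characterizes these mappings. The reduction uses disconnected rules and queries with constants.

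## 2 Preliminaries

**Generalities.** We have infinitely many constants and infinitely many predicates of each positive arity. There are no function symbols and no equality. A *fact base* $F$ and a (Boolean) *conjunctive query* (CQ) are both finite sets of atoms, read as existentially closed conjunctions. A *UCQ* $\mathcal Q$ is a finite set of CQs, read as a disjunction. The empty CQ is true and the empty UCQ is false. Entailment $\models$ and equivalence $\equiv$ are those of first-order logic.

**Rules.** A *(disjunctive existential) rule* is written $B\to H_1\lor\dots\lor H_n$, where $n\ge1$ and $B,H_1,\dots,H_n$ are nonempty finite sets of atoms. The variables of the *body* $B$ are universally quantified, and the other variables of each $H_i$ are existentially quantified within $H_i$. A *frontier* variable occurs both in $B$ and in some $H_i$. The rule is *conjunctive* if $n=1$, and *datalog* if it has no existential variable. Rule sets are finite and are read as conjunctions.

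A *match* of $B$ in an interpretation is an assignment of its variables that makes it true. A *freezing* of $B$ replaces its variables by distinct new constants.

We use the classical property of direct products (Fagin 1982):

> **(P)** The product of two interpretations satisfies every CQ and every conjunctive rule that is true in both. It falsifies every UCQ that is false in one of them.

**Mappings.** Let $\mathcal S$ and $\mathcal T$ be disjoint finite sets of predicates. A set of rules is *source-to-target* if its bodies are on $\mathcal S$ and its heads on $\mathcal T$. We call it a *mapping* $\mathcal M$ when fact bases are restricted to $\mathcal S$ and queries to $\mathcal T$.

A *solution* for $F$ is a set $J$ of atoms on $\mathcal T$ such that $F\cup J$, seen as an interpretation, satisfies $\mathcal M$. A *trigger* is a rule together with a homomorphism from its body to $F$. Choosing one disjunct for each trigger, with fresh existential variables, produces a solution. We have $F,\mathcal M\models\mathcal Q$ iff all solutions satisfy $\mathcal Q$, iff all solutions produced in this way do (see Bourhis et al. 2016).

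**UCQ rewritability.** Let $\Theta$ be a first-order sentence, for instance a rule set. A *UCQ-rewriting* of $(\mathcal Q,\Theta)$ is a UCQ $\mathcal U$ such that, for every fact base $F$,
$$F\models\mathcal U\quad\text{iff}\quad F,\Theta\models\mathcal Q .$$
The sentence $\Theta$ is *fus* if $(\mathcal Q,\Theta)$ has a UCQ-rewriting for every UCQ $\mathcal Q$.

For a mapping, a *UCQ-$\mathcal S$-rewriting* is a UCQ on $\mathcal S$ that satisfies this equivalence for all $F$ on $\mathcal S$. A mapping is *$\mathcal S$-fus* if every UCQ on $\mathcal T$ has one.

**Lemma 1 (Bounded subsets).** *The pair $(\mathcal Q,\Theta)$ has a UCQ-rewriting iff there is $b$ such that every $F$ with $F,\Theta\models\mathcal Q$ has a subset $F'$ of at most $b$ atoms with $F',\Theta\models\mathcal Q$. The rewriting can then be taken on the predicates and constants of $\Theta$ and $\mathcal Q$. The same holds for UCQ-$\mathcal S$-rewritings and fact bases on $\mathcal S$.*

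*Proof.* Given a rewriting, take for $F'$ the image in $F$ of one of its CQs. For the converse, note that entailment is unaffected by deleting atoms on other predicates and by replacing other constants with variables. So the fact bases of at most $b$ atoms on the stated symbols that entail $\mathcal Q$ with $\Theta$ form a rewriting. There are finitely many up to variable renaming. ∎

**Lemma 2 (Closure).** *If $\Theta$ is fus, so is $\Theta\land G\land\neg\mathcal U$ for every CQ $G$ and UCQ $\mathcal U$. A finite disjunction of fus sentences is fus.*

*Proof.* Rename the variables of $G$ apart from $F$. Then $F,\Theta\land G\land\neg\mathcal U\models\mathcal Q$ iff $F\cup G,\Theta\models\mathcal Q\cup\mathcal U$, and Lemma 1 applies. For a disjunction, take the union of the bounded subsets given by its disjuncts. ∎

## 3 Splitting Disjunctive Rules

A disjunctive rule normally allows a different disjunct at each match of its body. We begin with the rule sets in which this freedom is never needed.

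**Definition 1 (Selection, splitting).** A *selection* of $\mathcal R$ is a conjunctive rule set obtained by keeping one disjunct in each rule. We say that $\mathcal R$ *splits* if it is equivalent to the disjunction of its selections.

Every selection entails $\mathcal R$. Hence, $\mathcal R$ splits iff each of its models satisfies a selection.

**Example 1.** The rule $v(x)\to g(x)\lor r(x)$ does not split, as shown by the model $\{v(a),g(a),v(b),r(b)\}$. In contrast, the rule
$$b_1(x)\land b_2(y)\to\big(p(x,y)\land t_1(x)\big)\lor\big(p(x,y)\land t_2(y)\big)$$
splits. Indeed, if some element of a model satisfies $b_1$ but not $t_1$, then every element satisfying $b_2$ satisfies $t_2$.

The next proposition shows that splitting depends only on the models of $\mathcal R$, and that it can be tested by query answering.

**Proposition 1.** *The following are equivalent:*

1. *$\mathcal R$ splits;*
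2. *$\mathcal R$ is equivalent to some finite disjunction of conjunctive rule sets;*
3. *for each rule $B\to H_1\lor\dots\lor H_n$ of $\mathcal R$, and freezings $\sigma_1,\dots,\sigma_n$ of $B$ with disjoint ranges,*
$$\sigma_1(B)\cup\dots\cup\sigma_n(B),\ \mathcal R\ \models\ \sigma_1(H_1)\lor\dots\lor\sigma_n(H_n).$$

*Proof.* Point 3 says that no model of $\mathcal R$ violates all the rules $B\to H_i$, so it is equivalent to Point 1. Point 1 clearly implies Point 2.

Assume Point 2, and let $\mathcal R'$ be one of the conjunctive sets. Take a rule $B\to H_1\lor\dots\lor H_n$ of $\mathcal R$ and a freezing $\sigma$ of $B$. If $\mathcal R'$ entailed no $B\to H_i$, each sentence $\mathcal R'\land\sigma(B)\land\neg\sigma(H_i)$ would have a model. By (P), the product of these models would satisfy $\mathcal R'$ and violate $\mathcal R$. So $\mathcal R'$ entails a selection, which gives Point 1. ∎

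**Theorem 1.** *If $\mathcal R$ does not split, there is a UCQ $\mathcal Q$ such that $(\mathcal Q,\mathcal R)$ has no UCQ-rewriting and deciding $F,\mathcal R\models\mathcal Q$, given $F$, is coNP-hard.*

*The query uses only head predicates of $\mathcal R$ and one new binary predicate $e$. Both conclusions hold already for fact bases that use only body predicates of $\mathcal R$ and $e$.*

*Proof.* Fix a rule $B\to H_1\lor\dots\lor H_n$ such that some model of $\mathcal R$ violates every $B\to H_i$. Let $\mathbf x$ list the variables of $B$.

*Choice of a model.* The *type* of a match $\mathbf a$ of $B$ in a model $I$ of $\mathcal R$ is the nonempty set $\{i\mid I\models H_i(\mathbf a)\}$. Let $\mathrm{up}(I)$ be the set of subsets of $\{1,\dots,n\}$ that include the type of some match.

By assumption, there are models $I$ such that no index belongs to all members of $\mathrm{up}(I)$. Among them, choose $I_0$ with $\mathrm{up}(I_0)$ maximal for inclusion. Then $\mathrm{up}(I_0)$ is maximal among all models of $\mathcal R$.

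Let $K_1,\dots,K_m$ be the minimal members of $\mathrm{up}(I_0)$. Each $K_j$ is the type of a match $\mathbf a_j$ in $I_0$. The $K_j$ are nonempty and have an empty intersection, so $m\ge2$. In particular, $\mathbf x$ is nonempty. Put $D_j(\mathbf x)=\bigwedge_{i\in K_j}H_i(\mathbf x)$. As the $K_j$ are pairwise incomparable,
$$I_0\models D_j(\mathbf a_{j'})\quad\text{iff}\quad j=j'.\tag{1}$$

*The reduction.* A *triple system* $\mathcal G$ is a finite set of vertices with a set of triples of vertices, repetitions being allowed. It is *2-colorable* if its vertices can be colored with 1 and 2 so that each triple receives both colors. Deciding this is NP-complete (Lovász 1973).

We first use new predicates $w_1,\dots,w_m,p$. The UCQ $\mathcal Q$ consists of the following CQs, with existential variables renamed apart:

- $w_j(\mathbf x)\land H_i(\mathbf x)$, for $j\le m$ and $i\notin K_j$;
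- $p(\mathbf x,\mathbf x',\mathbf x'')\land D_j(\mathbf x)\land D_{j'}(\mathbf x')\land D_{j''}(\mathbf x'')$, where $j,j',j''$ are all equal to 1 or all different from 1.

Take disjoint copies $\mathbf y_j$ ($j\le m$) and $\mathbf x_v$ ($v$ a vertex) of $\mathbf x$. The fact base $F_{\mathcal G}$ contains $B(\mathbf y_j)$ and $w_j(\mathbf y_j)$ for each $j$, $B(\mathbf x_v)$ for each vertex $v$, and $p(\mathbf x_v,\mathbf x_{v'},\mathbf x_{v''})$ for each triple $(v,v',v'')$. We claim that $F_{\mathcal G},\mathcal R\not\models\mathcal Q$ iff $\mathcal G$ is 2-colorable.

Given a 2-coloring $f$, send $\mathbf y_j$ to $\mathbf a_j$ and $\mathbf x_v$ to $\mathbf a_{f(v)}$. Interpret the new predicates in $I_0$ by exactly the images of their atoms. This gives a model of $F_{\mathcal G}$ and $\mathcal R$. CQs of the first kind fail because $\mathbf a_j$ has type $K_j$, and those of the second kind fail by (1).

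Conversely, let $I$ be a model of $F_{\mathcal G}$ and $\mathcal R$ that falsifies $\mathcal Q$. The image of $\mathbf y_j$ has a type included in $K_j$. Hence $\mathrm{up}(I)\supseteq\mathrm{up}(I_0)$, and equality holds by maximality. So the image of each $\mathbf x_v$ satisfies some $D_j$. Color $v$ with 1 if this image satisfies $D_1$, and with 2 otherwise. A monochromatic triple would satisfy a CQ of the second kind. This proves the claim.

*One binary predicate.* In $\mathcal Q$ and $F_{\mathcal G}$, replace each atom $q(t_1,\dots,t_r)$ with $q\in\{w_1,\dots,w_m,p\}$ by the pattern
$$\bigwedge_{i\le r} e(c_{q,i},z_i)\land e(z_0,z_i)\land e(z_i,t_i),$$
where the $c_{q,i}$ are new constants and $z_0,\dots,z_r$ are variables private to this atom.

A countermodel for the new instance gives one for the old instance, by letting the pattern define $q$. In the other direction, add a new element for each $c_{q,i}$, and a copy of the pattern with new elements $z_0,\dots,z_r$ for each tuple in $q$. The rules still hold. The pattern defines exactly $q$: the constants identify the role of each $z_i$ with $i\geq1$, and a common predecessor forces these elements to belong to one copy. So the claim is preserved, and coNP-hardness follows.

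*No rewriting.* Let $\mathcal G$ have a triple $(v,v',v')$ for each edge $(v,v')$ of a cycle of odd length $k$. It is not 2-colorable, but becomes so when any triple is removed. A subset of $F_{\mathcal G}$ that entails $\mathcal Q$ must therefore meet the patterns of all $k$ triples. By Lemma 1, there is no UCQ-rewriting. ∎

**Corollary 1.** *Let $\mathcal R$ be a source-to-target rule set or a disjunctive datalog rule set. It is decidable whether $\mathcal R$ splits. If it does not, some UCQ is coNP-hard to answer. If it does, then $\mathcal R$ is fus in the source-to-target case, and every fixed UCQ can be answered in polynomial time in the datalog case.*

*Proof.* UCQ entailment is decidable for both classes, so Proposition 1 decides splitting. If $\mathcal R$ splits, a UCQ is entailed with $\mathcal R$ iff it is entailed with every selection. Conjunctive source-to-target sets are *fus*, and conjunctive datalog has polynomial data complexity. We conclude with Lemma 2 and Theorem 1. ∎

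**Related work.** Deriving coNP-hardness from an unavoidable disjunction is a well-known method. Lutz and Wolter (2017) proved hardness for $\mathcal{ALCFI}$ ontologies that are not *materializable*, i.e., for which some consistent database has no single model giving exactly the certain answers. The result closest to Theorem 1 is Theorem 3 of Hernich et al. (2017), which extends this to first-order ontologies invariant under disjoint unions. They also observe that it fails without invariance, since $\forall x\,A(x)\lor\forall x\,B(x)$ is tractable and not materializable. Theorem 1 needs no invariance. It shows that, unless P = NP, all such exceptions among disjunctive rule sets are finite disjunctions of conjunctive sets, when tractability is required for all UCQs.

## 4 Which Disjunctive Rule Sets are *fus*?

By Theorem 1, a *fus* set is the disjunction of its selections. This does not yet characterize *fus* sets, because some indispensable selections may fail to be *fus*.

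**Example 2.** Let $\mathcal R$ consist of the rules
$$p(x,y)\land a(x)\to a(y)\lor\exists z\,d(z),\qquad p(x,y)\land p(y,y')\to\exists z\,d(z).$$
If $F$ matches the body of the second rule, then $F,\mathcal R\models\mathcal Q$ iff $F\cup\{d(z)\}\models\mathcal Q$, with $z$ fresh. Otherwise, $F,\mathcal R\models\mathcal Q$ iff $\mathcal Q$ holds both in $F\cup\{d(z)\}$ and in $F\cup\{a(y)\mid p(x,y),a(x)\in F\}$. By Lemma 1, $\mathcal R$ is *fus*.

The selection that keeps $a(y)$ expresses reachability, so it is not *fus*. Yet it is the only selection true in the model $\{p(c,c'),a(c),a(c')\}$.

Nevertheless, the models of a *fus* set can always be covered by conjunctive *fus* sets.

**Theorem 2.** *A set $\mathcal R$ of disjunctive existential rules is fus iff $\mathcal R\equiv\mathcal R_1\lor\dots\lor\mathcal R_m$ for some fus sets $\mathcal R_1,\dots,\mathcal R_m$ of conjunctive existential rules. These sets can be taken on the predicates and constants of $\mathcal R$.*

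The "if" direction is Lemma 2. For the other one, fix a *fus* set $\mathcal R$. It splits by Theorem 1.

Let $\Sigma$ be the set of all conjunctive rules $B\to H_i$ obtained from rules of $\mathcal R$. For an interpretation $I$, let $\Gamma(I)$ be the set of rules of $\Sigma$ that are true in $I$. If $I\models\mathcal R$, then $\Gamma(I)$ includes a selection.

A *cell* is a sentence $\Gamma\land G\land\neg\mathcal U$, where $\Gamma\subseteq\Sigma$ includes a selection, and the CQ $G$ and the UCQ $\mathcal U$ use only symbols of $\mathcal R$. Every cell entails $\mathcal R$. We first cover the models of $\mathcal R$ by *fus* cells, and then turn each cell into a rule set.

**Lemma 3.** *There are finitely many fus cells such that every model of $\mathcal R$ satisfies one of them.*

*Proof.* Call a sentence $\Theta=\mathcal R\land G\land\neg\mathcal U$ a *case* if $G$ and $\mathcal U$ use only symbols of $\mathcal R$, and each rule body has a match either in all models of $\Theta$ or in none. Cases are *fus* by Lemma 2, and $\mathcal R$ is a finite disjunction of cases. We cover the models of a case $\Theta$ by induction on the size of
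$$X(\Theta)=\{\Gamma(I)\mid I\models\Theta\}.$$
If this set is empty, there is nothing to cover.

Let $\Gamma$ be a minimal member of $X(\Theta)$. Freeze the bodies of the rules in $\Sigma\setminus\Gamma$ with disjoint sets of new constants. Let $W$ be the union of the frozen bodies and $\mathcal V$ the UCQ formed by the corresponding heads. The sentence
$$\Theta'=\Theta\land W\land\neg\mathcal V$$
is *fus* by Lemma 2. Its models satisfy $\Gamma(I)\subseteq\Gamma$, hence $\Gamma(I)=\Gamma$ by minimality. Conversely, a model of $\Theta$ with $\Gamma(I)=\Gamma$ satisfies $\Theta'$ once the new constants are suitably interpreted.

Take a UCQ-rewriting of $(\emptyset,\Theta')$ on the symbols of $\Theta'$, and let $\mathcal U_\Gamma$ consist of its CQs without new constants. For every $F$ without new constants,
$$F\models\mathcal U_\Gamma\quad\text{iff}\quad F\land\Theta'\text{ is unsatisfiable}.\tag{2}$$
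Consider the cell $Z_\Gamma=\Gamma\land G\land\neg(\mathcal U\cup\mathcal U_\Gamma)$. We claim that, for $F$ and $\mathcal Q$ without new constants,
$$F,Z_\Gamma\models\mathcal Q\quad\text{iff}\quad F,\Theta'\models\mathcal Q.\tag{3}$$

The left side implies the right side because $\Theta'\models Z_\Gamma$. For the converse, let $I\models F\land Z_\Gamma\land\neg\mathcal Q$. Then $F\not\models\mathcal U_\Gamma$, so (2) gives a model $I'$ of $F\land\Theta'$. Both $I$ and $I'$ satisfy the case $\Theta$. Hence, the bodies frozen in $W$ have matches in $I$ too, and we can interpret the new constants in $I$ so that $W$ holds. By (P), the product $I\times I'$ satisfies $F$, $G$, $W$ and $\Gamma$, and falsifies $\mathcal U$, $\mathcal V$ and $\mathcal Q$. It is thus a model of $F\land\Theta'\land\neg\mathcal Q$. This proves (3).

The new constants do not occur in $Z_\Gamma$, so any $F$ and $\mathcal Q$ can be renamed to avoid them. By (3) and Lemma 1, $Z_\Gamma$ is *fus*.

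Now every model of $\Theta$ satisfies some minimal $\Gamma\in X(\Theta)$. It therefore satisfies either $Z_\Gamma$, or $\Theta\land U$ for some CQ $U\in\mathcal U_\Gamma$. Each such $\Theta\land U$ is a case. By (2), $U\land\Theta'$ is unsatisfiable, so $X(\Theta\land U)\subseteq X(\Theta)\setminus\{\Gamma\}$. The induction hypothesis covers these finitely many cases. ∎

**Lemma 4.** *For every satisfiable fus cell $Z$, there is a conjunctive fus set $Z^\star$ on the symbols of $\mathcal R$ such that $Z\models Z^\star\models\mathcal R$.*

*Proof.* Let $Z=\Gamma\land G\land\neg\mathcal U$. As $Z$ is satisfiable, the CQs of $\mathcal U$ are nonempty. Call an atom *relevant* if its predicate occurs in $\mathcal R$, and call a term *active* if it occurs in a relevant atom. The set $Z^\star$ contains:

- the rules of $\Gamma$;
- if $G\neq\emptyset$, the rule $p(\mathbf x)\to G$ for each predicate $p$ of $\mathcal R$, where $\mathbf x$ consists of distinct fresh variables;
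- all the rules $U\land A_1\land\dots\land A_r\to p(t_1,\dots,t_r)$, where $U\in\mathcal U$, $p$ is a predicate of $\mathcal R$, each $A_i$ is a relevant atom on distinct fresh variables, and $t_i$ is a variable of $A_i$ or a constant of $\mathcal R$.

The last group says that, once $\mathcal U$ holds, so do all relevant atoms on active terms and constants of $\mathcal R$. Clearly $Z\models Z^\star\models\Gamma\models\mathcal R$.

Fix $\mathcal Q$ and assume $F,Z^\star\models\mathcal Q$. We find a subset as in Lemma 1, whose size is bounded independently of $F$. If $F$ has no relevant atom, it is a model of $Z^\star$. Then $F\models\mathcal Q$, and the image of one CQ suffices. Otherwise, fix a relevant atom $A\in F$. There are two cases.

*$F\land Z$ has a model $I'$.* We have $F,Z\models\mathcal Q$, so $F',Z\models\mathcal Q$ for a bounded $F'\subseteq F$, which we may assume contains $A$. Any model $I$ of $F'\land Z^\star$ satisfies $\Gamma$ and $G$. By (P), $I\times I'$ satisfies $F'\land Z$. So $I\times I'$ satisfies $\mathcal Q$, and so does $I$. Hence $F',Z^\star\models\mathcal Q$.

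*$F\land Z$ is unsatisfiable.* Since $Z$ is *fus*, $F_0\land Z$ is unsatisfiable for a bounded $F_0\subseteq F$ containing $A$. Thus $F_0,Z^\star\models\mathcal U$. Add to $F$ all relevant atoms on its active terms and the constants of $\mathcal R$. The result is a model of $Z^\star$, so it contains an image of a CQ of $\mathcal Q$. Let $F'$ consist of $F_0$, the atoms of this image that belong to $F$, and, for each active term of $F$ in the image, one relevant atom of $F$ containing it. The last group of rules derives the rest of the image from $F'$. Hence $F',Z^\star\models\mathcal Q$. ∎

*Proof of Theorem 2.* Apply Lemma 4 to the satisfiable cells given by Lemma 3. Each resulting set entails $\mathcal R$, and each model of $\mathcal R$ satisfies one of them. ∎

One conjunctive set suffices under a connectivity assumption. Here, atoms are connected through shared variables. Call a rule *anchored* if it has no constant, its body is connected, and every connected component of every $H_i$ contains a frontier variable.

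**Corollary 2.** *A set of anchored rules splits iff it is equivalent to one of its selections. Hence, it is fus iff it is equivalent to a selection that is fus.*

*Proof.* Suppose that each selection is violated by some model of $\mathcal R$, and take the disjoint union of these models. A match of a body lies in one summand, and so does any extension of it to a disjunct. So the union satisfies $\mathcal R$ and violates every selection, and $\mathcal R$ does not split. The converse is immediate, and the second statement follows from Theorem 1. ∎

Anchored sets are invariant under disjoint unions. For these sets, the hardness part of Theorem 1 also follows from Hernich et al. (2017).

**Remarks on the hypotheses.** Theorem 5 of Leclère et al. (2023) concerns a source-to-target rule with two disjuncts that is not equivalent to a conjunctive rule. It states that the rule is not *fus* if its body and head *together* are connected.

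The second rule of Example 1 meets these conditions. In particular, on $\{b_1(a),b_2(b)\}$ it entails $t_1(a)\lor t_2(b)$ but neither disjunct, which (P) excludes for conjunctive rules. Yet it is *fus* by Corollary 1. So that statement needs a stronger connectivity hypothesis, and Corollary 2 provides one.

Allowing additional predicates in queries is also essential. With $v(x)\to g(x)\lor r(x)$, every UCQ on $\{v,g,r\}$ has a rewriting. Indeed, a fact base on these predicates maps onto a subset of bounded size while fixing the constants of the query.

## 5 *Fus* Disjunctive Mappings

The last observation shows that $v(x)\to g(x)\lor r(x)$ is $\mathcal S$-fus as a mapping from $\{v\}$ to $\{g,r\}$. Since it does not split, Theorem 2 fails for mappings. The results above still apply if the mapping supplies the binary predicate used in Theorem 1.

**Corollary 3.** *Let $\mathcal M$ contain the rule $e(x,y)\to\hat e(x,y)$, where $e$ and $\hat e$ occur in no other rule. Then $\mathcal M$ is $\mathcal S$-fus iff it splits, which is decidable.*

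*Proof.* If $\mathcal M$ splits, it is *fus* by Corollary 1, hence $\mathcal S$-fus. Otherwise, $\mathcal M$ without the copy rule does not split either. Apply Theorem 1 to that set and replace $e$ by $\hat e$ in the query. ∎

In general, however, the problem is undecidable.

**Theorem 3.** *Deciding whether a disjunctive mapping is $\mathcal S$-fus is $\Pi^0_2$-complete. Hardness holds for constant-free mappings with one unary and one ternary source predicate.*

For the lower bound, we reduce from the $\Pi^0_2$-complete problem of whether a Turing machine is *total*, i.e., halts on every natural number (Rogers 1967). The difficulty is to make *all* queries rewritable when the machine is total, although the mapping has rules that do not split.

To this end, we let a solution switch source terms off. A query can keep its own constants switched on, and this status spreads along walks labeled by these constants. A datalog program bounds the length of such walks exactly when the machine is total.

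For a word $w=c_1\dots c_n$ of constants, let $P_w=\{t(x_{i-1},c_i,x_i)\mid 1\le i\le n\}$, where the $x_i$ are distinct variables. The next lemma is proved in the appendix.

**Lemma 5.** *From a Turing machine, one can compute a set $\Pi$ of constant-free conjunctive datalog rules with atomic heads. It has a unary predicate $\mathit{halt}$, contains the rule*
$$t(x,u,y)\land t(x,u,y')\land t(y,u',z)\to t(y',u',z),\tag{4}$$
*and has the following properties.*

1. *If the machine is total, then for every $k$ there is $\ell\ge1$ such that $P_w,\Pi\models\exists x\,\mathit{halt}(x)$ for all words $w$ of length $\ell$ with at most $k$ distinct letters.*
2. *Otherwise, there are arbitrarily long words $w$ over some finite alphabet with $P_w,\Pi\not\models\exists x\,\mathit{halt}(x)$.*

**Definition of the reduction.** The source predicates are $\mathit{dom}$ (unary) and $s$ (ternary). The target predicates are a unary predicate $\mathit{off}$, the predicates $p$ of $\Pi$, and a copy $\bar p$ of each of them. We write $\mathit{dom}[\mathbf x]$ for $\bigwedge_i\mathit{dom}(x_i)$. The mapping $\mathcal M_0$ has the following rules, with one rule $m_2$ for each predicate $p$ of $\Pi$:
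$$\begin{aligned}
m_1&:\ \mathit{dom}(x)\to\exists z\,\mathit{off}(z)\\
m_2&:\ \mathit{dom}[\mathbf x]\to \textstyle\bigvee_i\mathit{off}(x_i)\lor p(\mathbf x)\lor\bar p(\mathbf x)\\
m_3&:\ \mathit{dom}[x,u,y]\land s(x,u,y)\to\mathit{off}(x)\lor\mathit{off}(u)\lor t(x,u,y)\\
m_4&:\ s(x,u,y)\land s(x',y,y')\to\exists z\,\mathit{halt}(z).
\end{aligned}$$
The UCQ $\mathcal E$ of *errors* consists of:

- the CQ $\mathit{halt}(x)$;
- the CQs $p(\mathbf x)\land\mathit{off}(x_i)$, for each predicate $p$ of $\Pi$ and each position $i$;
- the CQs $B\land\bar p(\mathbf y)$, for each rule $B\to p(\mathbf y)$ of $\Pi$.

Simulating datalog by a disjunction in the mapping and a CQ in the query follows the reduction of Leclère et al. (2023) for a single UCQ. Finally, $\mathcal M$ is obtained by adding every CQ of $\mathcal E$, on fresh existential variables, as a further disjunct to every rule of $\mathcal M_0$.

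**Lemma 6.** *If the machine is total and $\mathcal Q$ is a UCQ on $\mathcal T$ with $\mathcal E\models\mathcal Q$, then $(\mathcal Q,\mathcal M_0)$ has a UCQ-$\mathcal S$-rewriting.*

*Proof.* Let $C$ be the set of constants of $\mathcal Q$, and let $\ell$ be given by Lemma 5 for $k=|C|$. Assume $F,\mathcal M_0\models\mathcal Q$. We look for a bounded subset as in Lemma 1.

If $m_4$ has a trigger, its image suffices, so assume it has none. An $s$-atom with an argument that has no $\mathit{dom}$-atom then belongs to no trigger, and we delete it. We may thus assume that every term of $F$ has a $\mathit{dom}$-atom, and that $F\ne\emptyset$.

*The subset.* A *walk* starts from a constant $x_0\in C$ occurring in $F$ and follows atoms $s(x_{i-1},c_i,x_i)\in F$ with $c_i\in C$, for $1\le i\le n$, where $0\le n\le\ell$. It *ends* in $x_n$, and its *trace* is the word $x_0c_1\dots c_n$. The *profile* of a term is the set of traces of the walks that end in it. A constant of $C$ occurring in $F$ is the only term with its profile, because of its walk with no step.

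Choose one *representative* term for each nonempty profile that occurs. For each representative and each trace in its profile, choose a walk with this trace that ends in it. Let $F_0$ consist of the $s$-atoms of the chosen walks, the $\mathit{dom}$-atoms of all their terms, and one arbitrary $\mathit{dom}$-atom of $F$. Its size is bounded in terms of $|C|$ and $\ell$.

Suppose that $F_0$ has a solution $J$ with $J\not\models\mathcal Q$. We will build such a solution for $F$, which is a contradiction.

*Properties of $J$.* The solution $J$ contains no error. Say that $x$ is *off* if $\mathit{off}(x)\in J$. Let $J_0$ be the set of atoms of $J$ whose predicate is in $\Pi$ and whose terms occur in $F_0$. No term of $J_0$ is off. By $m_2$ and the third kind of error, $J_0$ is closed under $\Pi$. It has no $\mathit{halt}$-atom.

Call a trace *live* if none of its letters is off. If a walk in $F_0$ has a live trace, then $m_3$ shows by induction that each of its steps gives a $t$-atom of $J_0$. We derive two facts.

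(a) *No walk in $F$ with $\ell$ steps has a live trace.* Otherwise, a walk in $F_0$ has the same trace. Then some $P_w$ with $w\in C^\ell$ maps to $J_0$, and Lemma 5 yields a $\mathit{halt}$-atom in $J_0$.

(b) *If two walks in $F_0$ have live traces $\tau$ and $\tau c$ and end in $x$ and $y$ respectively, then $t(x,c,y)\in J_0$.* We use induction on $\tau$. Let $x'$ precede $y$ on the second walk, so that $t(x',c,y)\in J_0$. If $\tau$ has one letter, then $x'=x$. Otherwise, write $\tau=\tau'c'$, and let $z$ precede $x$ on the first walk. We have $t(z,c',x)\in J_0$, and the induction hypothesis gives $t(z,c',x')\in J_0$. Rule (4) yields $t(x,c,y)\in J_0$.

*A solution for $F$.* By $m_1$, some term $o$ is off. For a term $x$ of $F$, let $h(x)$ be the representative of its profile if $x\in C$ or this profile contains a live trace. Let $h(x)=o$ otherwise. Put also $h(z_0)=o$ for a fresh variable $z_0$.

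Let $J'$ consist of all target atoms $A$ on $z_0$ and the terms of $F$ such that $h(A)\in J$. Since $h$ fixes the constants of $C$ in its domain, $J'\not\models\mathcal Q$.

Rule $m_1$ is satisfied by $z_0$. Rules $m_2$ are satisfied because each $h(x)$ is off or has a $\mathit{dom}$-atom in $F_0$. Rule $m_4$ has no trigger.

For $m_3$, let $s(x,c,y)\in F$, where neither $h(x)$ nor $h(c)$ is off. Then the profiles of $x$ and $c$ contain live traces (for a constant of $C$, its one-letter trace). As $m_4$ has no trigger, $c$ is not the third argument of any $s$-atom. So a walk ending in $c$ has no step, which gives $c\in C$ and $h(c)=c$. Take a live trace $\tau$ in the profile of $x$. By (a), its walks have fewer than $\ell$ steps, so $\tau c$ is a live trace in the profile of $y$. By (b), $t(h(x),c,h(y))\in J$, that is, $t(x,c,y)\in J'$.

Hence $J'$ is a solution for $F$, as required. ∎

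**Lemma 7.** *If the machine is not total, there is a UCQ $\mathcal Q\supseteq\mathcal E$ on $\mathcal T$ such that $(\mathcal Q,\mathcal M_0)$ has no UCQ-$\mathcal S$-rewriting.*

*Proof.* Let $C$ be the alphabet from Lemma 5, and let $a,b$ be two further constants. Let $\mathcal Q$ consist of $\mathcal E$, the CQs $\mathit{off}(c)$ for $c\in C\cup\{a\}$, and the CQ $t(x,u,b)$.

Take a word $w$ of length $n\ge1$ as in Point 2 of Lemma 5. Obtain $F_w$ from $P_w$ by renaming $t$ to $s$, setting $x_0=a$ and $x_n=b$, and adding a $\mathit{dom}$-atom on each term.

In a solution that falsifies $\mathcal Q$, neither $a$ nor any letter is off. By induction, $m_3$ gives $t(x_{i-1},c_i,x_i)$, and $x_i$ is not off since there is no error. The last of these atoms satisfies $\mathcal Q$, a contradiction. So $F_w,\mathcal M_0\models\mathcal Q$.

Now remove the $i$-th $s$-atom. Let $J_0$ be the closure under $\Pi$ of the $t$-atoms of the first $i-1$ steps. It has no $\mathit{halt}$-atom. Add $\mathit{off}(x_j)$ for all $j\ge i$. Add also $\bar p(\mathbf y)$ for all tuples $\mathbf y$ of the remaining terms such that $p(\mathbf y)\notin J_0$. This is a solution that falsifies $\mathcal Q$.

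So all $n$ of the $s$-atoms are needed. Since $n$ is arbitrarily large, Lemma 1 applies. ∎

The upper bound rests on the following proposition. Its proof, given in the appendix, applies the Ramsey method of Bodirsky, Pinsker and Tsankov (2013) and of Barsukov, Pinsker and Rydval (2025).

**Proposition 2.** *Given a mapping $\mathcal M$, a UCQ $\mathcal Q$ on $\mathcal T$ and a UCQ $\mathcal U$ on $\mathcal S$, it is decidable whether $\mathcal U$ is a UCQ-$\mathcal S$-rewriting of $(\mathcal Q,\mathcal M)$.*

In particular, enumerating the candidates $\mathcal U$ finds a rewriting whenever one exists. This gives an algorithm as requested in the fourth open problem of Leclère et al., although not a practical one.

*Proof of Theorem 3.* A mapping is $\mathcal S$-fus iff for every $\mathcal Q$ there is a $\mathcal U$ that passes the test of Proposition 2. So the problem is in $\Pi^0_2$.

For hardness, consider the mapping $\mathcal M$ of the reduction. Its solutions are those of $\mathcal M_0$, together with all sets of target atoms that contain an error. Let $\mathcal Q$ be a UCQ on $\mathcal T$.

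- If $\mathcal E\not\models\mathcal Q$, a fresh copy of some error falsifies $\mathcal Q$ and is a solution for every $F$. So the empty UCQ is a rewriting.
- If $\mathcal E\models\mathcal Q$, then $F,\mathcal M\models\mathcal Q$ iff $F,\mathcal M_0\models\mathcal Q$.

By Lemmas 6 and 7, $\mathcal M$ is $\mathcal S$-fus iff the machine is total. ∎

## 6 Perspectives

In a *fus* rule set, disjunction amounts to one global choice among finitely many conjunctive *fus* sets. For mappings, the restriction of queries to the target schema makes the notion much richer. Several questions remain.

1. Our reduction uses disconnected bodies and disjuncts without frontier variables. Is it decidable whether an anchored mapping is $\mathcal S$-fus? What about mappings with atomic bodies?
2. Which rule sets make every *CQ* rewritable? This condition is weaker than *fus*. With $v(x)\to g(x)\lor r(x)\lor\exists z\,d(z)$, adapted from an example of Hernich et al. (2017), every CQ is its own rewriting, but the rule does not split.
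3. Languages for inverse mappings also use equalities and inequalities. What replaces splitting for these languages under the unique name assumption?

## Appendix: Proofs of Section 5

### Proof of Lemma 5

From the given machine, build a deterministic machine $N$ that halts on $n\ge1$ iff the given one halts on all of $0,\dots,n-1$. If the given machine is total, $N$ always halts. Otherwise, there is $k_0\geq1$ such that $N$ diverges on all $n\ge k_0$.

The tape of $N$ is infinite to the right. We write configurations as words in which the scanned cell also records the state. The initial configuration on input $n$ is $\gamma_0\,1^n\,\square\,\square\cdots$, with the head on cell 0. The next content of a cell is given by a function $\delta$ of this cell and its two neighbors. For cell 0, it is given by a function $\delta_0$ of cells 0 and 1.

Besides rule (4), $\Pi$ has the following rules. A conjunction in a head abbreviates several rules, and $\alpha,\beta,\gamma$ range over cell contents.
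$$\begin{aligned}
&t(x,u,y)\to\mathit{next}(x,y)\land\mathit{lt}(x,y)\\
&\mathit{lt}(x,y)\land\mathit{lt}(y,z)\to\mathit{lt}(x,z)\\
&t(x,u,x')\land t(y,u,y')\land\mathit{lt}(x,y)\to\mathit{run}(x,y)\\
&\mathit{run}(x,y)\to T_{\gamma_0}(x,y,x,x)\land T_1(x,y,x,y)\\
&\mathit{run}(x,y)\land\mathit{lt}(x,j)\land\mathit{lt}(j,y)\to T_1(x,y,x,j)\\
&\mathit{run}(x,y)\land\mathit{lt}(y,j)\to T_\square(x,y,x,j)\\
&T_\alpha(x,y,i,j^-)\land T_\beta(x,y,i,j)\land T_\gamma(x,y,i,j^+)\land\mathit{next}(j^-,j)\\
&\qquad\land\mathit{next}(j,j^+)\land\mathit{next}(i,i')\to T_{\delta(\alpha,\beta,\gamma)}(x,y,i',j)\\
&T_\beta(x,y,i,x)\land T_\gamma(x,y,i,j)\land\mathit{next}(x,j)\land\mathit{next}(i,i')\to T_{\delta_0(\beta,\gamma)}(x,y,i',x)\\
&T_\gamma(x,y,i,j)\to\mathit{halt}(x)\qquad\text{if $\gamma$ records a halting state.}
\end{aligned}$$

Let $w=c_1\dots c_n$, and identify the variable $x_i$ of $P_w$ with the number $i$. Rule (4) derives nothing new from $P_w$. The atom $\mathit{run}(x,y)$ is derived iff $x<y<n$ and $c_{x+1}=c_{y+1}$. Induction on $i-x$ gives two facts.

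- If $T_\gamma(x,y,i,j)$ is derived, then $\mathit{run}(x,y)$ is derived, $i,j\ge x$, and $\gamma$ is the content of cell $j-x$ at time $i-x$ in the run of $N$ on $y-x$.
- Conversely, the atom is derived if these conditions hold and $j+(i-x)\le n$.

Suppose that $N$ always halts, and let $\theta$ bound its running time on the inputs $1,\dots,k$. Take $\ell=k+1+2\theta$. In a word of length $\ell$ with at most $k$ distinct letters, two of the first $k+1$ letters agree. This gives $\mathit{run}(x,y)$ with $x<y\le k$. The halting state appears at a time and a cell that are both at most $\theta$, so $\mathit{halt}(x)$ is derived.

Otherwise, take the powers of a word with $k_0$ distinct letters and length $k_0$. Every derived atom $\mathit{run}(x,y)$ has $y-x\ge k_0$, so no $\mathit{halt}$-atom is derived. ∎

### Proof of Proposition 2

We use the following result. It is the case without second-order variables of the construction $\Delta(\Phi)$ of Barsukov, Pinsker and Rydval (2025), which rests on Hubička and Nešetřil (2019). Structures may be empty.

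> Given a finite set $\mathcal F$ of nonempty, connected, constant-free CQs on a finite signature $\sigma$, one can compute a universal sentence on a finite relational signature including $\sigma$, whose class $\mathcal K$ of finite models has the following properties.
>
> 1. The $\sigma$-reducts of its members are exactly the finite structures that falsify $\mathcal F$.
> 2. Any two members embed into a third one.
> 3. For all $A,D\in\mathcal K$ and $r\ge1$, there is $W\in\mathcal K$ with this property: for every $r$-coloring of the embeddings $A\to W$, there is an embedding $f:D\to W$ such that the embeddings $f\circ g$, for all embeddings $g:A\to D$, have the same color.

Soundness of $\mathcal U$ is decided by testing $U,\mathcal M\models\mathcal Q$ for each $U\in\mathcal U$. It remains to decide completeness, i.e., whether $F\not\models\mathcal U$ implies $F,\mathcal M\not\models\mathcal Q$ for all $F$ on $\mathcal S$.

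**Removing constants and disconnected CQs.** Let $C$ be the set of constants of $\mathcal M$, $\mathcal Q$ and $\mathcal U$. We may assume that all other terms of $F$ are variables. Let $\sigma$ have one predicate for each way of filling a proper subset of the positions of a source predicate with constants from $C$. Then $F$ is described by its set $G$ of variable-free atoms and a $\sigma$-structure $A$ on its variables. We write $F=F(G,A)$.

Fix one of the finitely many sets $G$. In the CQs of $\mathcal U$, replace some variables by constants of $C$ in all possible ways. Keep the resulting CQs whose variable-free atoms belong to $G$, and delete these atoms. This gives a constant-free UCQ $\mathcal U_G$ on $\sigma$ such that $F(G,A)\models\mathcal U$ iff $A\models\mathcal U_G$.

Moreover, $A\not\models\mathcal U_G$ iff $A$ falsifies some set $\mathcal F$ obtained by picking one connected component in each CQ of $\mathcal U_G$. There is no such set if $\mathcal U_G$ contains the empty CQ. So it suffices to decide, for given $G$ and $\mathcal F$ with associated class $\mathcal K$, whether $F(G,A),\mathcal M\not\models\mathcal Q$ for all $A\in\mathcal K$.

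**A finite test.** A *choice* on $A$ assigns a disjunct to each trigger on $F(G,A)$. It is *safe* if the solution it produces falsifies $\mathcal Q$. We must decide whether every $A\in\mathcal K$ has a safe choice. An embedding $A\to A'$ sends triggers to triggers. It therefore pulls choices on $A'$ back to choices on $A$, and this preserves safety.

Let $v\ge1$ bound the number of variables in a rule body, and let $q\ge1$ bound the number of atoms in a CQ of $\mathcal Q$. Call $A\in\mathcal K$ *small* if it has at most $vq$ elements. A *certificate* assigns a safe choice $\chi_A$ to each small $A$, such that every embedding $A\to A'$ between small structures pulls $\chi_{A'}$ back to $\chi_A$. Up to isomorphism, there are finitely many small structures, and they can be listed. So the existence of a certificate is decidable. We show that one exists iff every member of $\mathcal K$ has a safe choice.

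Suppose a certificate is given, and let $A\in\mathcal K$. The class $\mathcal K$ is closed under substructures. Resolve each trigger according to the certificate on the substructure induced by the elements that the trigger uses. The resulting choice agrees with the certificate on every small substructure. An image of a CQ of $\mathcal Q$ in the resulting solution would be produced by at most $q$ triggers. These lie in one small substructure, whose choice would not be safe. So the choice on $A$ is safe.

Conversely, suppose that all members of $\mathcal K$ have safe choices. By Point 2, all small structures embed into some $D\in\mathcal K$. Apply Point 3 successively to each small $A$, up to isomorphism, with the choices on $A$ as colors. This yields $W\in\mathcal K$ for which the conclusion of Point 3 holds for $D$ and all small $A$ simultaneously.

Fix a safe choice on $W$, and color each embedding $A\to W$ by the choice that it pulls back. We obtain $f:D\to W$ such that the color of $f\circ g$ depends only on the domain $A$ of $g$. Call this safe choice $\chi_A$. Given an embedding $i:A\to A'$ of small structures, take any embedding $g:A'\to D$. Then $f\circ g$ has color $\chi_{A'}$ and $f\circ g\circ i$ has color $\chi_A$. So $i$ pulls $\chi_{A'}$ back to $\chi_A$, and the choices $\chi_A$ form a certificate. ∎
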